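# The Price of Being a Band: Near-Optimal Prediction Sets for Functional Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

When curves come from several groups, a natural prediction set consists of one band per group. Yet any region of the plane defines a prediction set that can be drawn. We ask how much area is lost by using one band per group instead of the best region. For mixtures of $K$ log-concave laws, the worst-case ratio of expected areas at equal coverage is of exact order $\log K$. If the miscoverage may grow from $\alpha$ to $(1+\varepsilon)\alpha$, the exact order is $\log\min\{K,1/\varepsilon\}$. Without randomization, the best factor that works for all $K$ lies between $1+1/\varepsilon$ and $1+2/\varepsilon$. The upper bounds have absolute constants and need no symmetry or separation of the groups, while the logarithmic lower bounds already hold for Gaussian groups. As an application, we obtain a finite-sample valid union of $K$ bands whose area competes with regions of every shape.

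*Keywords:* Conformal prediction; Functional data; Log-concave measure; Mixture; Prediction band; Union of bands

## 1 Introduction

A prediction set for a curve is most useful when one can plot it and see whether a given curve belongs to it. On this ground, Diquigiovanni, Fontana and Vantini (2021) argue that functional prediction sets should be bands. They construct conformal bands with finite-sample coverage and measure their efficiency by the area between the boundaries. They close by suggesting that functional mixtures may call for several bands.

Their argument in fact supports a much larger class of sets. Given any region of the plane, however perforated, one can see whether a graph stays inside it, and one can measure its area. This leads to the question of the present article. **If the curves come from $K$ well-behaved groups, how far is one band per group from the smallest region with the same coverage?**

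In the following, $\mathcal T$ is a compact interval with Lebesgue measure or a finite grid with counting measure. The curves belong to the space $\mathcal Y(\mathcal T)$ of continuous real functions on $\mathcal T$, and $|A|$ is the Lebesgue measure of $A\subseteq\mathbb R$.

Related statistical work falls into two classes. The first constructs valid unions of simple sets. Lei, Rinaldo and Wasserman (2015) obtain unions of bands from a Gaussian mixture, while Tumu et al. (2024) and Lützow et al. (2026) optimize unions of prescribed shapes. The second studies optimality inside a fixed family: single bands for a finite sample (Korpela et al., 2014; Tatti, 2021), subgraphs (Gollapudi et al., 2026), or unions of $K$ intervals (Gao et al., 2025). The last of these also shows that unrestricted optimality is impossible without assumptions on the law.

The closest comparison between shapes comes from the rearrangement inequality of Rogers (1957) and Brascamp, Lieb and Luttinger (1974); see Paouris and Pivovarov (2016, Corollary 3.4). For one centrally symmetric log-concave law, it shows that replacing every section by a centred interval of the same length cannot reduce coverage. Applied group by group, it bounds our ratio by $K$. We know of no better published bound, even for Gaussian mixtures.

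Our contributions are the following.

1. In Section 2 we show that holes can save area even when every pointwise distribution is unimodal.
2. In Section 3.2 we prove that one band per group is within a factor $1+2/\varepsilon$ of any region, if the miscoverage may grow by a factor $1+\varepsilon$ (Theorem 1).
3. In Section 3.3 we reduce the factor, for expected area, to order $\log(1/\varepsilon)$. We also obtain order $\log K$ with no loss of coverage (Theorems 2 and 3).
4. In Section 4 we prove that all three orders are optimal (Theorems 4 and 5).

Section 5 gives an application to conformal prediction, and Section 6 summarizes the results. All proofs are in the supplementary material.

## 2 The Importance of Having Holes

A Borel subset of $\mathcal T\times\mathbb R$ with sections $C(t)$ defines a *drawable set* and its area:
$$
\mathcal C=\{y\in\mathcal Y(\mathcal T): y(t)\in C(t)\ \ \forall t\in\mathcal T\},\qquad \mathcal Q(\mathcal C)=\int_{\mathcal T}|C(t)|\,dt .
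$$
A drawable set is always understood together with its sections. Its complement is the projection of a Borel set, so it is measurable for the completion of every law.

A *band* $\mathcal B$ is a drawable set whose sections $B(t)$ are closed intervals, possibly empty or unbounded. The area of $K$ bands is $\int_{\mathcal T}|\bigcup_jB_j(t)|\,dt$, so overlaps are counted once.

Consider the following example. Let $\mathcal T=[0,1]$, let $Z$ be uniform on $[0,1]$, and take two equally likely groups,
$$
Y(t)=Z\qquad\text{and}\qquad Y(t)=Z+\xi(t).
$$
Here $\xi=1/2$ on the first half of the domain and $\xi=-1/2$ on the second. A steep continuous transition would change the areas below by arbitrarily little. Every $Y(t)$ has a unimodal density, so no pointwise analysis suggests a hole.

Covering the first group for $Z\in S_1$ and the second for $Z\in S_2$ takes area
$$
|S_1|+|S_2|-\tfrac12|S_1\cap S_2'|,\qquad S_2'=S_2+\tfrac12 \pmod 1 .
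$$
Let the miscoverage be $\alpha<1/4$. With one band per group, $S_1$ and $S_2$ are intervals. The complements of $S_1$ and $S_2'$ are then disjoint arcs, and the least area is $3/2-\alpha$. If instead $S_1=S_2$ has period $1/2$, the area is $3/2-3\alpha/2$, because the holes of the two groups line up at all times.

In this example a coin recovers the loss: drawing both full bands with probability $1-\alpha$ also gives expected area $3/2-3\alpha/2$. We shall see that a coin no longer suffices when holes line up at many scales.

## 3 One Band per Group

### 3.1 Framework

A law $P$ on $\mathcal Y(\mathcal T)$ is *convex* if
$$
P\big((1-\lambda)F+\lambda F'\big)\ge\min\{P(F),P(F')\}
$$
for all compact $F,F'$ and all $\lambda\in(0,1)$. It is *log-concave* if the minimum can be replaced by $P(F)^{1-\lambda}P(F')^{\lambda}$. Gaussian processes are log-concave, and Student processes are convex.

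We use two facts due to Borell (1974, 1975).

- Both classes are preserved by continuous linear maps and by conditioning on closed convex sets of positive probability.
- A convex law on $\mathbb R$ is either a point mass or has a unimodal density that is positive in the interior of its support, which is an interval. If the law is log-concave, so is the density.

Let $P=\sum_{j=1}^K\pi_jP_j$. A prediction set computed from data is random and independent of the new curve, so we compare expected areas at given marginal coverage. Let $\mathcal A(\alpha)$ be the infimum of $\mathbb E\,\mathcal Q(\mathcal C)$ over random drawable sets with $\mathbb E\,P(\mathcal C)\ge1-\alpha$. Let $\mathcal A_{\rm band}(\alpha)$ be the infimum of the expected area of random bands $\mathcal B_1,\dots,\mathcal B_K$ with
$$
\mathbb E\sum_{j=1}^K\pi_jP_j(\mathcal B_j)\ge1-\alpha . \tag{1}
$$
In (1) each band is responsible for its own group. The union of the bands then has coverage at least $1-\alpha$, so the group of the new curve need not be known.

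### 3.2 Stable Bands

Fix one convex law $P$, a drawable set $\mathcal C$ and $\theta\in(0,1]$. For a band $\mathcal B$, put
$$
\sigma_\theta(\mathcal B)=P(\mathcal B\cap\mathcal C)-\theta P(\mathcal B).
$$
We call $\mathcal B$ *$\theta$-stable* if no band contained in it has a larger value of $\sigma_\theta$, and each $B(t)$ is the support of the measure $P(Y\in\mathcal B,\ Y(t)\in\cdot\,)$. The criterion is a form of excess mass (Müller and Sawitzki, 1991), and trimming a box to improve such a criterion is the peeling idea of Friedman and Fisher (1999).

Although stability concerns probabilities, it forces $\mathcal C$ to fill a fraction $\theta$ of the *length* of every section.

**Lemma 1.** *Every band $\mathcal B$ contains a $\theta$-stable band $\mathcal B^*$ with $\sigma_\theta(\mathcal B^*)\ge\sigma_\theta(\mathcal B)$. Every $\theta$-stable band satisfies*
$$
\theta|B(t)|\le|C(t)\cap B(t)|\qquad\forall t\in\mathcal T .
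$$

The conclusion does not involve $P$. Bands built separately for different groups must therefore share the space occupied by $\mathcal C$.

**Theorem 1.** *Let $P_1,\dots,P_K$ be convex, let $\mathcal C$ be drawable and let $\varepsilon>0$. There are bands $\mathcal B_1,\dots,\mathcal B_K$ such that, for all $j$ and $t$,*
$$
1-P_j(\mathcal B_j)\le(1+\varepsilon)\big(1-P_j(\mathcal C)\big),\qquad
\Big|\bigcup_jB_j(t)\Big|\le\Big(1+\frac2\varepsilon\Big)|C(t)| .
$$

Both proofs are given in Appendix A.1. For instance, any 95% region can be replaced by one band per group with coverage at least 90% and at most three times the area, whatever the value of $K$.

**Remark 1.** Some assumption on the groups is needed. If a single group consists of the constant curves $\pm1$ with equal probabilities, a region of area zero has full coverage. Every band with coverage above $1/2$ has width at least 2.

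### 3.3 Improving Efficiency: a Random Threshold

Small values of $\theta$ give wide bands with high coverage. We can use them rarely, by drawing one random value of $\theta$ for all groups.

**Theorem 2.** *Under the assumptions of Theorem 1, there are random bands such that, for all $j$ and $t$,*
$$
1-\mathbb E\,P_j(\mathcal B_j)\le(1+\varepsilon)\big(1-P_j(\mathcal C)\big),\qquad
\mathbb E\Big|\bigcup_jB_j(t)\Big|\le4\big\lceil\log_2(1+1/\varepsilon)\big\rceil\,|C(t)| .
$$

This bound pays once for each dyadic value of $\theta$, so it diverges as $\varepsilon\to0$. For log-concave groups the sections can grow only by reaching new parts of $C(t)$ or by merging, apart from a summable error. With $K$ groups, the total cost of merging is logarithmic.

**Theorem 3.** *Let $P_1,\dots,P_K$ be log-concave and let $\mathcal C$ be drawable. For every $\delta>0$ there are random bands such that, for all $j$ and $t$,*
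$$
\mathbb E\,P_j(\mathcal B_j)\ge P_j(\mathcal C)-\delta,\qquad
\mathbb E\Big|\bigcup_jB_j(t)\Big|\le768\log(2K)\,|C(t)| .
$$
*Consequently $\mathcal A_{\rm band}(\alpha)\le768\log(2K)\,\mathcal A(\alpha)$ for every $\alpha\in(0,1)$.*

Both proofs are given in Appendix A.2.

**Remark 2.** The constant in Theorem 3 is not optimized, and some bands may be empty for some outcomes of the randomization. The theorem identifies the order of growth in $K$. For practical values of $\varepsilon$, Theorem 1 gives better constants and needs no randomization.

## 4 Worst-Case Study

Let $\mathcal T=[0,1]$ and $\varepsilon\ge0$. The *price* $\rho_\alpha(K,\varepsilon)$ is the smallest $\rho$ such that
$$
\mathcal A_{\rm band}\big((1+\varepsilon)\alpha\big)\le\rho\,\mathcal A(\alpha)
$$
for every mixture of $K$ log-concave laws. Zero weights and degenerate laws are allowed, and $1/0=\infty$. The following is our main result.

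**Theorem 4.** *There are absolute constants $c_1,c_2>0$ with the following property. For every $\alpha\in(0,1)$ there is $N_0$ such that, whenever $N=\min\{K,1/\varepsilon\}\ge N_0$,*
$$
c_1\log N\le\rho_\alpha(K,\varepsilon)\le c_2\log N .
$$
*If (1) is relaxed to $\mathbb E\,P(\bigcup_j\mathcal B_j)\ge1-\alpha$, so that the $K$ bands may be allocated freely among the groups, the price is still at least $c_1\log N/\log\log N$. Both lower bounds hold for Gaussian groups of rank at most one.*

In the construction, the groups move among the intervals of a Cantor set, at all of its scales. The Cantor set serves every scale at once. Bands built for different scales overlap very little.

Without randomization the dependence on $\varepsilon$ is much worse, and Theorem 1 is optimal up to a factor smaller than 2.

**Theorem 5.** *Let $\varepsilon>0$, $0<(1+\varepsilon)\alpha<1$ and $\rho<1+1/\varepsilon$. There are $K$, a mixture of $K$ log-concave laws and a drawable set $\mathcal C$ with coverage $1-\alpha$ such that every nonrandom union of $K$ bands with coverage at least $1-(1+\varepsilon)\alpha$ has area greater than $\rho\,\mathcal Q(\mathcal C)$.*

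Both proofs are given in Appendix A.3.

## 5 Application

The bands above depend on the laws $P_j$. Their existence nevertheless gives a guarantee for a procedure that sees only unlabelled curves.

Let $\mathcal T$ be a grid of $G$ points. Split an i.i.d. sample into $m$ training curves and $l$ calibration curves, and fix $\eta>0$ with $3\eta+1/l<\alpha$. Choose bands $\hat{\mathcal B}_1,\dots,\hat{\mathcal B}_K$ of least area whose union contains at least a fraction $1-\alpha+2\eta+1/l$ of the training curves. Define the nonconformity score
$$
R(y)=\min_j\max_{t\in\mathcal T}\operatorname{dist}\big(y(t),\hat B_j(t)\big).
$$
Let $k$ be the $\lceil(l+1)(1-\alpha)\rceil$th smallest calibration score. The split conformal set $\hat{\mathcal U}=\{y:R(y)\le k\}$ is the union of the fitted bands, each widened by $k$ on both sides.

**Theorem 6.** *The set $\hat{\mathcal U}$ has marginal coverage at least $1-\alpha$ under every law. Under a mixture of $K$ convex laws, with probability at least*
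$$
1-8(m+1)^{2KG}e^{-m\eta^2/32}-e^{-2l\eta^2},
$$
*its area is at most $(1+2/\varepsilon)\mathcal Q(\mathcal C)$ for every $\varepsilon>0$ and every drawable $\mathcal C$ with miscoverage at most $(\alpha-3\eta-1/l)/(1+\varepsilon)$.*

The proof is given in Appendix A.4. Fitting inside a Vapnik–Chervonenkis class and then calibrating is the scheme of Gao et al. (2025). The new feature is the benchmark, whose sections are arbitrary Borel sets. We make no claim about computation, since the fitting step is NP-hard already for $K=1$ (Korpela et al., 2014).

## 6 Conclusion

One band per group need not be the smallest prediction set that can be drawn. For log-concave groups, its worst-case price in expected area is of order $\log K$. Any fixed relative increase in miscoverage makes the price independent of $K$, even without randomization and for heavy-tailed convex groups.

Two gaps remain. When the $K$ bands may be allocated freely, our bounds differ by a factor $\log\log K$. Also, the best constant in Theorem 1 is located only between $1+1/\varepsilon$ and $1+2/\varepsilon$.

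## Supplementary material

An *end segment* of an interval is its intersection with a closed half-line.

### A.1 Proofs of Section 3.2

**Proof of Lemma 1.** Write $\sigma=\sigma_\theta$, and let $S(\mathcal B)$ be the supremum of $\sigma$ over bands contained in $\mathcal B$. Starting from $\mathcal B^1=\mathcal B$, choose bands $\mathcal B^{n+1}\subseteq\mathcal B^n$ with
$$
\sigma(\mathcal B^{n+1})\ge\max\{\sigma(\mathcal B^n),\,S(\mathcal B^n)-1/n\}.
$$
Their intersection $\mathcal B^\infty$ is a band. Since $\sigma$ is a finite signed measure,
$$
\sigma(\mathcal B^\infty)=\lim_n\sigma(\mathcal B^n)\ge\max\{\sigma(\mathcal B),S(\mathcal B^\infty)\}.
$$
If $P(\mathcal B^\infty)=0$, take $\mathcal B^*$ with empty sections. Otherwise let $\Sigma$ be the support of $P$ restricted to $\mathcal B^\infty$, and let $B^*(t)$ be the closure of $\{y(t):y\in\Sigma\}$. This is the support of the marginal at $t$, hence an interval. Its endpoints are Borel functions of $t$ because $\Sigma$ is separable. Since $\Sigma\subseteq\mathcal B^*\subseteq\mathcal B^\infty$, the two bands differ by a null set, and $\mathcal B^*$ is $\theta$-stable.

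Now let $\mathcal B$ be $\theta$-stable. Fix $t$ and put $I=B(t)$ and $A=C(t)$. We may assume $|I|>0$. By Borell's results, the measure $P(Y\in\mathcal B,\ Y(t)\in\cdot\,)$ has a unimodal density $f$, positive in the interior of $I$, with a mode $z\in I$.

Removing an end segment $E$ from the section at $t$, while keeping its inner endpoint, gives a smaller band. Stability therefore gives $\sigma(\mathcal B\cap\{y(t)\in E\})\ge0$. Curves in $\mathcal C$ satisfy $y(t)\in A$, so $\theta\int_Ef\le\int_{A\cap E}f$. Integrating over the level sets of a function $\omega$, we obtain
$$
\theta\int_I\omega f\le\int_{A\cap I}\omega f\qquad\text{for every monotone }\omega\ge0. \tag{A.1}
$$
If $E=I\cap[x,\infty)$ with $x\ge z$, or $E=I\cap(-\infty,x]$ with $x\le z$, then $\omega=\mathbf 1_E/f$ is monotone. For such $E$,
$$
\theta|E|\le|A\cap E|. \tag{A.2}
$$
Adding the two inequalities for $x=z$ completes the proof. ∎

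**Proof of Theorem 1.** Let $\theta=\varepsilon/(1+\varepsilon)$. For each $P_j$, apply Lemma 1 to the whole space. The resulting band satisfies
$$
(1-\theta)P_j(\mathcal B_j)\ge\sigma_\theta(\mathcal B_j)\ge P_j(\mathcal C)-\theta,
$$
which is the coverage claim.

Fix $t$ and assume that $A=C(t)$ has finite measure, since otherwise there is nothing to prove. Let $U$ be any finite union of intervals $I$ with $\theta|I|\le|A\cap I|$. A minimal subfamily with the same union covers each point at most twice. Hence $|U\setminus A|\le2(1/\theta-1)|A\cap U|$, that is,
$$
|U|\le(2/\theta-1)\,|A\cap U|. \tag{A.3}
$$
This is the usual covering proof of the one-dimensional maximal inequality. It remains to note that $2/\theta-1=1+2/\varepsilon$. ∎

### A.2 Proofs of Section 3.3

**A chain of stable bands.** Put $\theta_h=2^{-h}$ and fix an integer $n\ge1$. Consider one group, drop its index, and let $p=P(\mathcal C)$. Starting from the whole space, apply Lemma 1 successively with $\theta_n,\theta_{n-1},\dots,\theta_0$. This gives bands $\mathcal B_n\supseteq\dots\supseteq\mathcal B_0$.

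Let $g_h=P(\mathcal B_h)$, which is nondecreasing in $h$, and let $v_h=\sigma_{\theta_h}(\mathcal B_h)$. Then $v_n\ge p-\theta_n$ and $v_{h-1}\ge\sigma_{\theta_{h-1}}(\mathcal B_h)=v_h-\theta_hg_h$. Since $v_0\le0$, it follows that
$$
v_h\ge p-\theta_n-\sum_{i=h+1}^n\theta_ig_i,\qquad\quad\sum_{h=1}^n\theta_hg_h\ge p-\theta_n. \tag{A.4}
$$

**Proof of Theorem 2.** Take $n=\lceil\log_2(1+1/\varepsilon)\rceil$. Draw $H\in\{1,\dots,n\}$ with $\mathbb P(H=h)=\theta_h/(1-\theta_n)$, and give each group the band of index $H$ in its chain. By (A.4), the expected miscoverage of a group is at most $(1-p)/(1-\theta_n)\le(1+\varepsilon)(1-p)$. By (A.3), each value of $H$ contributes at most $4|C(t)|$ to the expected length of the union. ∎

For Theorem 3 we need a version of (A.2) for end segments that contain the mode.

**Lemma 2.** *Let $P$ be log-concave and let $\mathcal B$ be $\theta$-stable. Put $I=B(t)$ and $A=C(t)$, and assume $|A|<\infty$. For every end segment $E$ of $I$ and every $\tau\ge1$,*
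$$
\theta|E|\le4\tau|A\cap E|+2e^{-\tau}|A\cap I|. \tag{A.5}
$$
*If $\kappa=P(Y\in\mathcal B\cap\mathcal C,\ Y(t)\notin\operatorname{int}E)$ is positive, then also*
$$
\theta|E|\le4\tau|A\cap E|+2e^{-\tau}|A|\,\theta P(\mathcal B)/\kappa. \tag{A.6}
$$

**Proof.** The interval $I=[x_-,x_+]$ is bounded by Lemma 1. Let $f$ and $z$ be as in that proof, with $f$ log-concave and continuous on $I$. By symmetry, Lemma 1 and (A.2), we may assume $E=[x,x_+]$ with $x_-<x<z$.

Put $\ell=z-x$ and $r=\log(f(z)/f(x))$. By (A.2),
$$
\theta|E|\le\theta\ell+|A\cap E| .
$$
Log-concavity gives $f(x+u\ell)\ge f(x)e^{ur}$ for $u\in[0,1]$.

*Case 1: $r\le2\tau$.* We have
$$
\int_Ef\ge f(z)\,\ell\int_0^1e^{-ur}\,du\ge\frac{f(z)\,\ell}{1+r}.
$$
On the other hand, (A.1) gives $\theta\int_Ef\le f(z)|A\cap E|$. Thus $\theta|E|\le(2+r)|A\cap E|\le4\tau|A\cap E|$, and both claims hold.

*Case 2: $r>2\tau$.* Now $f\ge e^\tau f(x)$ on the right half of $[x,z]$. The function
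$$
\omega=\mathbf 1_{[x_-,z]}\big/\max\{f,e^\tau f(x)\}
$$
is nonincreasing. The product $\omega f$ is at most 1 everywhere, at most $e^{-\tau}$ on $[x_-,x]$, and equal to 1 on the right half of $[x,z]$. So (A.1) gives
$$
\theta\ell/2\le|A\cap E|+e^{-\tau}|A\cap I|,
$$
which proves (A.5).

Moreover, $P(\mathcal B)\ge e^\tau f(x)\ell/2$ and $\kappa\le\int_{A\cap[x_-,x]}f\le f(x)|A|$. Hence $\ell\le2e^{-\tau}|A|P(\mathcal B)/\kappa$, which proves (A.6). ∎

**Proof of Theorem 3.** Groups with $P_j(\mathcal C)=0$ receive the empty band and are ignored from now on. Choose $n\ge4$ with $8\theta_n\le\delta$ and $8\theta_n\le P_j(\mathcal C)$ for all remaining $j$.

*Step 1: the bands and their coverage.* For one group, call $h\in\{0,\dots,n\}$ *active* if $\sum_{i=h+1}^n\theta_ig_i<p/8$. The active indices form a set $\{h_0,\dots,n\}$. Put $\gamma_h=\theta_hg_h/p$. Comparison with the empty band gives $v_h\ge0$, so $\gamma_h\le1$. Together with (A.4), this yields
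$$
P(\mathcal B_h\cap\mathcal C)\ge3p/4\quad\text{for active }h,\qquad\quad\sum_{h\text{ active}}\gamma_h\le2. \tag{A.7}
$$

Draw one $H\in\{4,5,\dots\}$ with $\mathbb P(H=h)=8\theta_h$. Give each group its band of index $H$ if $H$ is active for it, and the empty band otherwise.

If $h_0\ge4$, then $h_0-1$ is not active, so the expected coverage is $8\sum_{h=h_0}^n\theta_hg_h\ge p$. If $h_0\le3$, monotonicity of $g_h$ and (A.4) show that it is
$$
\sum_{h=4}^n\theta_{h-3}\,g_h\ge\sum_{h=1}^{n-3}\theta_hg_h\ge p-8\theta_n\ge p-\delta .
$$

*Step 2: a potential.* Fix $t$ and assume that $A=C(t)$ has finite measure. Let $I_{j,h}$ be the section at $t$ of the band given to group $j$ when $H=h$. Write $\gamma_{j,h}$ for the value $\gamma_h$ of group $j$, set to zero when $h$ is not active.

Let $x_j$ be a median of $Y(t)$ under $P_j(\,\cdot\mid\mathcal C)$. By (A.7), for every active band of group $j$,
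$$
P_j\big(Y\in\mathcal B_h\cap\mathcal C,\ Y(t)\le x_j\big)\ge P_j(\mathcal C)/4, \tag{A.8}
$$
and the same holds for $Y(t)\ge x_j$. In particular, every nonempty $I_{j,h}$ contains $x_j$.

Let $U_3$ be the set of these medians, and let $U_h=U_{h-1}\cup\bigcup_jI_{j,h}$ for $h\ge4$. The expected length to be bounded is at most
$$
8\sum_{h\ge4}\theta_h|U_h|=16\sum_{h\ge4}\theta_h|U_h\setminus U_{h-1}| . \tag{A.9}
$$

For a component $J$ of $U_h$, let $\nu(J)\ge1$ be the number of $j$ with $x_j\in J$. Define $w_h=\log(2K\nu(J))$ on $J$, and $w_h=0$ outside $U_h$. This potential adapts the familiar device of charging a merger to its smaller parts. The functions $w_h$ increase with $h$ and are bounded by $\log(2K^2)$. Therefore the quantities
$$
\Delta_h(J)=\int_{A\cap J}(w_h-w_{h-1})
$$
have total sum at most $|A|\log(2K^2)$.

*Step 3: the growth of one component.* Fix $h\ge4$ and a component $J$ of $U_h$. Among the components of $U_{h-1}$ inside $J$, let $J_1$ maximize $\nu$. Put
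$$
a=|A\cap J|,\qquad a'=|A\cap(J\setminus J_1)|,\qquad\beta=1-\nu(J_1)/\nu(J).
$$
By (A.3), the intervals $I_{j,h}\subseteq J$ that miss $J_1$ have a union of length at most $2a'/\theta_h$. Those that meet $J_1$ add at most two end segments $E_-$ and $E_+$ outside it, belonging to the intervals that reach farthest to the left and to the right. Thus
$$
\theta_h|J\setminus U_{h-1}|\le2a'+\theta_h|E_-|+\theta_h|E_+|,\qquad|A\cap E_-|+|A\cap E_+|\le a' .
$$

Suppose first that $\beta>0$, and take $\tau=\log(e/\beta)$. By (A.5),
$$
\theta_h|J\setminus U_{h-1}|\le6\tau a'+2\beta a\le8\tau a'+2\beta(a-a') .
$$
We compare this with the increment $w_h-w_{h-1}$.

- On $J_1$ the increment is $-\log(1-\beta)\ge\beta$.
- Any other component of $U_{h-1}$ in $J$ has $\nu\le\min\{\beta,1/2\}\nu(J)$. There the increment is at least $\log\max\{1/\beta,2\}\ge\tau/3$.
- On $J\setminus U_{h-1}$ the increment is at least $\log(2/\beta)\ge\tau/3$, because $\beta\ge1/\nu(J)$.

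Hence $\Delta_h(J)\ge\tau a'/3+\beta(a-a')$, and so $\theta_h|J\setminus U_{h-1}|\le24\Delta_h(J)$.

Suppose next that $\beta=0$. Then $J_1$ is the only component of $U_{h-1}$ in $J$, so $\Delta_h(J)\ge a'\log(2K)$. All medians in $J$ lie in $J_1$. By (A.8), we may apply (A.6) to $E_\pm$ with $\kappa\ge P_j(\mathcal C)/4$, where $j$ is the group to which the segment belongs. Taking $\tau=\log(eK)\le\frac32\log(2K)$ gives
$$
\theta_h|J\setminus U_{h-1}|\le9\Delta_h(J)+\frac{6|A|}{K}\sum_{j:\,x_j\in J}\gamma_{j,h}.
$$

Now sum over $J$ and $h$, using (A.7) for the last term. The expression (A.9) is at most
$$
16\big(24\log(2K^2)+12\big)|A|\le768\log(2K)\,|A| .
$$

*Step 4: random sets and the exact level.* The mean of an integrable random vector lies in the convex hull of its range. Apply this to $(P(\mathcal C),\mathcal Q(\mathcal C))$. A random drawable set of finite expected area can thus be replaced by one with finitely many values and the same expected coverage and area. Treating each value as above and integrating over $t$, we obtain
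$$
\mathcal A_{\rm band}(\alpha+\delta)\le768\log(2K)\,\mathcal A(\alpha).
$$
The function $\mathcal A_{\rm band}$ is convex, because procedures can be mixed. It is finite on $(0,1)$, because bands of constant width are available. Hence it is continuous there, and we let $\delta\to0$. ∎

### A.3 Proofs of Section 4

Both constructions use the following device. Suppose we are given finitely many finite subsets of an interval. Let $\mathcal T_0\subset[0,1]$ be a union of disjoint closed intervals of equal length, one for each element of the product of these sets. Define functions that take the corresponding coordinates as constant values on each interval, and interpolate linearly in between. These functions are continuous. For $t$ uniform on $\mathcal T_0$, their values are independent and uniform on the given sets. The measure of $\mathcal T_0$ can be any number in $(0,1)$.

**Proof of Theorem 4.** The upper bound follows from Theorem 3 if $K\le1/\varepsilon$. Otherwise it follows from Theorem 2 and the reduction in Step 4 above.

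For the lower bounds, let $L\ge10$, let $b\ge2$ be even, and let $M\ge b^L$. Assume that $LM<K$ and $\varepsilon\le b^{-L}$. These integers are chosen in Step 4.

*Step 1: a Cantor set.* Put $\ell_s=b^{-2s}$ and
$$
X_s=\Big\{\sum_{r=1}^sd_rb^{1-2r}:d_r\in\{0,\dots,b-1\}\Big\},\qquad F_s=X_s+[0,\ell_s].
$$
The $b^s$ points of $X_s$ are at least $b\ell_s$ apart. The sets $F_s$ decrease, and $|F_s|=b^{-s}$.

Let $E$ be an interval of length at most 1, and let $E'$ be a Borel subset of an interval of length $\ell_s$. We claim that
$$
|E\cap(X_s+E')|\le3\sqrt{|E|\,|E'|}. \tag{A.10}
$$
Translate so that $E'\subseteq[0,\ell_s]$. If $|E|\le\ell_s$, the left side is at most $\min\{|E|,2|E'|\}$, which suffices. Otherwise $\ell_r<|E|\le\ell_{r-1}$ for some $1\le r\le s$. Then $E$ meets at most
$$
2+|E|/(b\ell_r)\le3\sqrt{|E|/\ell_r}
$$
components of $F_r$. Each contains $\sqrt{\ell_r/\ell_s}$ components of $F_s$, and each of those contributes at most $|E'|\le\sqrt{\ell_s|E'|}$. This proves (A.10).

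*Step 2: the mixture.* For $1\le s\le L$ and $1\le i\le M$, let group $(s,i)$ be
$$
Y(t)=\xi_{s,i}(t)+\ell_sZ,\qquad Z\sim N(0,1).
$$
The functions $\xi_{s,i}$ take values in $[0,1]$. On a set $\mathcal T_0$ of measure $1-b^{-L}/2$, they are independent, with $\xi_{s,i}$ uniform on $X_s$. Give group $(s,i)$ the weight $\zeta b^{-s}/M$. One further group, the zero curve, has the remaining weight $\pi_0=1-\zeta\sum_sb^{-s}$.

Let $C(t)=F_L$ on $\mathcal T_0$ and $C(t)=[0,2]$ elsewhere. Then $\mathcal Q(\mathcal C)\le2b^{-L}$, and $\mathcal C$ contains the zero curve. A curve of group $(s,i)$ lies in $\mathcal C$ whenever $\ell_sZ\in F_L\cap[0,\ell_s]$. The normal density is at least $1/5$ on $[0,1]$ and at most 1 everywhere, so
$$
b^{s-L}/5\le P_{s,i}(\mathcal C)\le\min\{1,b^{2s-L}\}\le b^{s-L/2}.
$$

The miscoverage of $\mathcal C$ is proportional to $\zeta$. When $\pi_0=0$ we have $\zeta\le b$, so the miscoverage is at least $1-Lb^{1-L/2}\ge1-L2^{1-L/2}$. For $L$ large in terms of $\alpha$, we can therefore choose $\zeta$ so that $P(\mathcal C)=1-\alpha$. Since $\alpha\le\zeta$, $\varepsilon\le b^{-L}$ and $L\ge10$,
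$$
1-(1+\varepsilon)\alpha\ge\pi_0+\zeta Lb^{-L}/5-\zeta b^{-L}\ge\pi_0+\zeta Lb^{-L}/10. \tag{A.11}
$$

*Step 3: different scales overlap little.* Suppose that a region of area $\mathcal Q$ contains the graphs of group $(s,i)$ for all $Z\in S_{s,i}$. Suppose also that $S_{s,i}$ is a union of $n_{s,i}$ disjoint intervals, with $\sum_in_{s,i}\le bM$ for each $s$. We show that
$$
\sum_{s,i}\frac{b^{-s}}M\,\mathbb P(Z\in S_{s,i})\le240\,\mathcal Q. \tag{A.12}
$$
The proof is a second-moment argument in the manner of Córdoba (1977).

Fix an integer $u$ and put
$$
E_{s,i}=\ell_s\big(S_{s,i}\cap[u,u+1]\big),\qquad
\psi_s=\frac1M\sum_i\mathbf 1_{X_s+E_{s,i}},\qquad V_s=\int\psi_s .
$$
The translates of $E_{s,i}$ by points of $X_s$ are disjoint, so
$$
V_s=\frac{b^s}M\sum_i|E_{s,i}|=\frac{b^{-s}}M\sum_i\big|S_{s,i}\cap[u,u+1]\big| .
$$
For $s<s'$, apply (A.10) to each interval of $X_s+E_{s,i}$. The Cauchy–Schwarz inequality gives
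$$
\big|(X_s+E_{s,i})\cap(X_{s'}+E_{s',i'})\big|\le3b^s\sqrt{n_{s,i}\,|E_{s,i}|\,|E_{s',i'}|}.
$$
Averaging over $i$ and $i'$, and using Cauchy–Schwarz again, we get
$$
\int\psi_s\psi_{s'}\le3\,b^{(1+s-s')/2}\sqrt{V_sV_{s'}}.
$$
Also $\int\psi_s^2\le V_s$. With $\psi=\sum_s\psi_s$ and $V=\sum_sV_s$, it follows that
$$
\int\psi^2\le\Big(1+6\sum_{r\ge0}2^{-r/2}\Big)V\le22V.
$$
The pointwise inequality $\min\{1,\psi\}\ge\psi/22-(\psi/44)^2$ now gives $\int\min\{1,\psi\}\ge V/30$.

Fix $x\in\mathbb R$ and let $t$ be uniform on $\mathcal T_0$. The events $\{x\in\xi_{s,i}(t)+E_{s,i}\}$ are independent, and their probabilities sum to $\sum_sMb^{-s}\psi_s(x)\ge\psi(x)$. So $(t,x)$ lies in the region with probability at least $1-e^{-\psi(x)}\ge\frac12\min\{1,\psi(x)\}$. As $|\mathcal T_0|\ge1/2$, we conclude that $V\le120\,\mathcal Q$.

Multiply by the maximum of the normal density on $[u,u+1]$ and sum over $u$. These maxima sum to less than 2, which proves (A.12).

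*Step 4: conclusion.* Suppose that (A.12) holds for every realization of a random family of bands, where $S_{s,i}$ describes the curves counted as covered. Each realization then has coverage at most $\pi_0+240\zeta\mathcal Q$. By (A.11), expected coverage $1-(1+\varepsilon)\alpha$ requires
$$
\mathbb E\,\mathcal Q\ge\frac{Lb^{-L}}{2400}\ge\frac L{4800}\,\mathcal Q(\mathcal C).
$$

With one band per group, $n_{s,i}\le1$, so Step 3 applies. Take $b=2$, $M=2^L$, and the largest $L$ with $L2^L<N$. Then $L$ is of order $\log N$.

For freely allocated bands, take the largest $L$ with $L(2L)^L<N$. Put $b=2L$ and $M=\lfloor(K-1)/L\rfloor$. Then $M\ge b^L$ and $K\le bM$, and $L$ is of order $\log N/\log\log N$. There are two possibilities for a realization.

- No band contains curves from two different groups $(s,i)$ and $(s',i')$. Then $\sum_{s,i}n_{s,i}\le K\le bM$, and Step 3 applies.
- Some band does. Its width is then at least $|\xi_{s,i}(t)-\xi_{s',i'}(t)+c|$ for a constant $c$. Condition on everything except the first digit $d_1$ of $\xi_{s,i}$, and pair the digits $d$ and $d+b/2$. This shows that the mean width on $\mathcal T_0$ is at least $1/4$, so $\mathcal Q\ge1/8$. The left side of (A.12) is at most 1, so (A.12) holds again. ∎

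**Proof of Theorem 5.** Choose $\theta>\varepsilon/(1+\varepsilon)$ so close to this value that $\theta\rho<1$ and $w=\alpha/(1-\theta)<1$. Put $\kappa=1-(1+\varepsilon)\alpha/w$, which is positive.

Let $D,M,n$ be large integers and let $K=M+1$. The zero curve has weight $1-w$. The other groups have weight $w/M$ each and are
$$
Y(t)=\xi_i(t)+Z,\qquad Z\text{ uniform on }[0,1].
$$
The functions $\xi_i$ take values in $[0,D]$. On $\mathcal T_0$ they are independent and uniform on $\{0,1/n,\dots,D-1/n\}$.

On $\mathcal T_0$, let $C(t)$ consist of the $x\in[0,D+1]$ for which $nx$ has fractional part at most $\theta$. Elsewhere let $C(t)=[0,D+1]$. The miscoverage is $w(1-\theta)=\alpha$, and
$$
\mathcal Q(\mathcal C)\le\big(\theta+1-|\mathcal T_0|\big)(D+1).
$$

Consider a union of $K$ bands with miscoverage at most $(1+\varepsilon)\alpha$. Let $S_i\subseteq[0,1]$ be the set of values of $Z$ that it covers in group $i$. Then $\sum_i|S_i|\ge\kappa M$.

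Divide $[1,D)$ into cells of length $1/n$, and let $t$ be uniform on $\mathcal T_0$. The intersection of $\xi_i(t)+S_i$ with a given cell has expected length $|S_i|/(nD)$. It is therefore nonempty with probability at least $|S_i|/D$. By independence, $\bigcup_jB_j(t)$ meets the cell with probability at least $1-e^{-\kappa M/D}$.

A union of $K$ intervals contains all but at most $2K$ of the cells that it meets. Hence the area of the bands is at least
$$
|\mathcal T_0|\Big((D-1)\big(1-e^{-\kappa M/D}\big)-2K/n\Big).
$$
Take $D$, then $M$, then $n$ large, and take $|\mathcal T_0|$ close to 1. The ratio of the two bounds approaches $1/\theta>\rho$. ∎

### A.4 Proof of Section 5

**Proof of Theorem 6.** Given the training curves, the calibration scores and the score of the new curve are exchangeable. The new score is therefore at most $k$ with probability at least $1-\alpha$ (Vovk et al., 2005).

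Unions of $K$ bands on the grid pick out at most $(m+1)^{2KG}$ subsets of $m$ curves. Let $P_m$ be the empirical law of the training curves. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives
$$
\mathbb P\Big(\sup_{\mathcal U}|P_m(\mathcal U)-P(\mathcal U)|>\eta\Big)\le8(m+1)^{2KG}e^{-m\eta^2/32},
$$
where $\mathcal U$ ranges over these unions. Suppose that the supremum is at most $\eta$.

For $\varepsilon$ and $\mathcal C$ as in the statement, Theorem 1 gives a union with coverage at least $1-\alpha+3\eta+1/l$ and area at most $(1+2/\varepsilon)\mathcal Q(\mathcal C)$. This union is feasible in the fitting step, so the fitted union has no larger area.

The fitted union has coverage at least $1-\alpha+\eta+1/l$. By Hoeffding's inequality, with conditional probability at least $1-e^{-2l\eta^2}$ it contains at least $l(1-\alpha)+1\ge(l+1)(1-\alpha)$ calibration curves. In that case $k=0$, and $\hat{\mathcal U}$ is the fitted union. ∎

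## References

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6, 111–136.

Brascamp, H. J., Lieb, E. H. and Luttinger, J. M. (1974). A general rearrangement inequality for multiple integrals. *J. Funct. Anal.* 17, 227–237.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1–22.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Diquigiovanni, J., Fontana, M. and Vantini, S. (2021). The importance of being a band: finite-sample exact distribution-free prediction sets for functional data. arXiv:2102.06746.

Friedman, J. H. and Fisher, N. I. (1999). Bump hunting in high-dimensional data. *Stat. Comput.* 9, 123–143.

Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.

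Gollapudi, S., Kollias, K., Munagala, K. and Vijayaraghavan, A. (2026). Compact conformal subgraphs. arXiv:2602.07530.

Korpela, J., Puolamäki, K. and Gionis, A. (2014). Confidence bands for time series data. *Data Min. Knowl. Discov.* 28, 1530–1553.

Lei, J., Rinaldo, A. and Wasserman, L. (2015). A conformal prediction approach to explore functional data. *Ann. Math. Artif. Intell.* 74, 29–43.

Lützow, L., Garatti, S., Campi, M. C., Lindemann, L. and Althoff, M. (2026). Multi-variable conformal prediction: optimizing prediction sets using multiple calibration variables. arXiv:2605.12341.

Müller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* 86, 738–746.

Paouris, G. and Pivovarov, P. (2016). Randomized isoperimetric inequalities. arXiv:1607.00519.

Rogers, C. A. (1957). A single integral inequality. *J. London Math. Soc.* 32, 102–108.

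Tatti, N. (2021). Approximation algorithms for confidence bands for time series. arXiv:2112.06225.

Tumu, R., Cleaveland, M., Mangharam, R., Pappas, G. J. and Lindemann, L. (2024). Multi-modal conformal prediction regions by optimizing convex shape templates. *Learning for Dynamics and Control*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
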